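# Where Is the Compression Cliff?

Claude

*Autonomous unpublished manuscript*

## Exact Cache Thresholds for Multi-Hop Reasoning

## Abstract

When a key–value (KV) cache is compressed, multi-hop reasoning tends to fail well before single-hop retrieval does. We determine how much of this is unavoidable for $k$-hop pointer chasing on a random permutation of $n$ entities, presented as shuffled facts. The cache holds $\alpha n\log_2 n$ bits, a fraction $\alpha$ of the information in the context. It may be maintained by any rule, including eviction, merging, quantization and recurrence. Letting $n\to\infty$ first, we prove three results.

*(1) A cliff at one quarter.* As $k$ grows, the best accuracy of a causal model tends to $0$ if $\alpha<1/4$. If $\alpha>1/4$, it tends to $\alpha$ when the question precedes the context and to $\alpha^2$ when the question follows it. Single-hop accuracy in the latter setting is exactly $\alpha$ and has no jump.

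*(2) The exact decay below the cliff.* For $\alpha<1/4$, the best accuracy is $\Theta(\rho(\alpha)^k)$, where $\rho$ is given by an explicit Riccati equation. It is attained by merging connected facts and, while the cache is full, dropping facts that connect to nothing. As $\alpha\to0$, $\rho(\alpha)\sim 2/\ln(1/\alpha)$, whereas random eviction has rate $\alpha$.

*(3) The exact depth–cache threshold.* With any fixed number $L$ of layers, each having its own cache and scanning in either direction, the cliff lies at $\alpha L=1/4$. To prove this, we determine the communication complexity of long pointer chains, including its leading constant, for every fixed number of rounds.

## 1 Introduction

A language model with a bounded cache must decide what to forget before it has seen the whole context. This is especially costly for multi-hop questions, because a fact that looks isolated may later become a link in a chain. Ananthanarayanan et al. (2026) report a sharp rise in errors at a critical compression level. They also find that multi-hop tasks degrade faster than direct retrieval.

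Wang (2026) proposed studying these effects through pointer chasing on a permutation. That paper bounds depth under hard eviction and compares adaptive with oblivious caches for one particular algorithm. It leaves soft compression and unrestricted controllers open. The underlying question therefore remains: *is there a compression level at which every method fails, and where is it?*

We show that there is, at one quarter of the information in the context. The constant has a simple origin. After a fraction $t$ of the facts has been read, they form about $t(1-t)n$ nontrivial paths. A long chain passes through most of the paths it meets from end to end, so only their endpoints and lengths matter. The required memory peaks halfway through the context, at $n/4$ pointers.

The main work is to show that nothing does better. A cache might spread partial information over all pointers. A bidirectional model might also use one layer to find out what the next should keep, and such strategies do save memory on short chains (Zhang, 2026).

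**Contributions.**

1. **The cliff (Theorem 3.1).** We find the limiting optimal accuracy of causal models on both sides of $\alpha=1/4$.
2. **Optimal decay (Theorem 3.2).** Below the cliff, we find the optimal accuracy for every $k$, up to a factor depending only on $\alpha$.
3. **Depth–cache threshold (Theorem 3.3).** The location of the cliff depends only on depth times per-layer cache, even with bidirectional layers.
4. **Sharp communication bound (Theorem 3.4).** If one of two players holds a fraction $t$ of the facts, long chains cost $t(1-t)\,n\log_2 n$ bits to leading order, for any fixed number of rounds.

**Relation to prior work.** The closest streaming results concern random-order graph streams. Chiplunkar et al. (2022) prove an $\ell^{\Omega(\ell)}$ space bound, capped at $n^{0.99}$, for finding the parity of some $\ell$-cycle. Assadi and Sundaresan (2023) prove an $\Omega(n)$ bound for distinguishing cycles of logarithmic length. These results do not reach the scale $n\log n$, where constant compression ratios lie.

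At that scale, Radhakrishnan, Reddy and Venkat (2026) prove an $\Omega(n\log n)$ bound for two-round pointer chasing on permutations. Zhang (2026) gives an $O(\sqrt k)$-round protocol using $O(nk\log\log n)$ bits, and notes that $\Omega(n\log n)$ bounds for pointer chasing with more rounds were unknown. Theorem 3.4 gives the optimal leading constant for all fixed numbers of rounds and shows that accuracy vanishes below it.

## 2 Setup

We write $\log$ for $\log_2$.

**Definition 2.1 ($k$-hop pointer chasing).** Let $\pi$ be a uniformly random permutation of $[n]$. The *context* lists the $n$ *facts* $u\to\pi(u)$ in an independent, uniformly random order. The *question* is an independent uniform vertex $x$. The *chain* is $z_i=\pi^i(x)$ for $0\le i\le k$, and the answer is $z_k$.

**Definition 2.2 (Causal model).** A causal model of *rate* $\alpha$ reads the context once, keeping a state of at most $\alpha n\log n$ bits. Each new state is an arbitrary function of the old state, the current fact and its position. The output is an arbitrary function of the final state and $x$. The model is *question-aware* if its updates may also depend on $x$, and *question-agnostic* otherwise.

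**Definition 2.3 (Layered model).** In an $L$-layer model of rate $\alpha$, each token has an unbounded private register, initially holding its fact and $x$. A query token comes last. Each layer scans the tokens in a prescribed direction, starting from a fixed state and carrying at most $\alpha n\log n$ bits. At each token it updates the state and that token's register arbitrarily. The output is read from the query token's register.

All models may use free shared randomness. Let $A_k(\alpha)$, $A_k^\circ(\alpha)$ and $A_{k,L}(\alpha)$ be the optimal success probabilities of question-aware, question-agnostic and $L$-layer models, taken as a $\limsup$ over $n\to\infty$. All our bounds hold for the $\liminf$ too.

**Remark 2.4 (Modeling assumptions).** Definition 2.2 includes a decoder of any depth whose total cache fits the budget throughout the context. It allows any eviction controller, any soft compression, exact arithmetic within a step, and any chain of thought after the context. Definition 2.3 includes decoders with per-layer budgets and bidirectional stacks of recurrent layers. Unlike the model of Wang (2026), neither lets a layer fetch a token by its address.

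## 3 Main Results

### 3.1 The cliff

**Theorem 3.1 (Compression cliff).** If $0<\alpha<1/4$, then $A_k(\alpha)$ and $A_k^\circ(\alpha)$ tend to $0$ as $k\to\infty$. If $1/4<\alpha\le1$ and $k\ge2$, then
$$\alpha\le A_k(\alpha)\le\alpha+O\!\Big(\frac{\log k}{k}\Big),\qquad \alpha^2\le A_k^\circ(\alpha)\le\alpha^2+O\!\Big(\frac{\log k}{k}\Big).$$
For a single hop, $A_1^\circ(\alpha)=\alpha$ for all $0<\alpha\le1$.

### 3.2 Accuracy below the cliff

For $0<\alpha\le1/4$, let $y_+$ be the larger root of $y(1-y)=\alpha$, and let $y_-$ be the largest real root of $(y^2+\alpha)^2=2\alpha y$. Define
$$q_\alpha(y)=\Big(1+\frac{\alpha}{y^2}\Big)^2-\frac{2\alpha}{y^3}\quad\text{on }[y_-,y_+],\qquad q_\alpha(y)=0\quad\text{elsewhere}. \tag{1}$$
The optimal cache drops an isolated fact with probability $q_\alpha(y)$ when a fraction $y$ of the context remains unread.

Let $\zeta_*$ be the largest $\zeta$ for which the solution of
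$$\partial_yF=\zeta\,\big(q_\alpha(y)-F^2\big),\qquad F(1,\zeta)=1 \tag{2}$$
is finite for all $y\in(0,1]$. Put $\rho(\alpha)=1/\zeta_*$.

**Theorem 3.2 (Optimal decay).** For $0<\alpha<1/4$, we have $0<\rho(\alpha)<1$. There are constants $c_1,c_2>0$, depending only on $\alpha$, such that for all $k\ge1$,
$$c_1\,\rho(\alpha)^k\le A_k^\circ(\alpha)\le A_k(\alpha)\le c_2\,\rho(\alpha)^k.$$
As $\alpha\to0$, $\rho(\alpha)=(2+o(1))/\ln(1/\alpha)$.

In particular, seeing the question in advance is worth only a constant factor.

### 3.3 Depth and interaction

**Theorem 3.3 (Depth–cache threshold).** Fix $L\ge1$. If $\alpha L<1/4$, then $A_{k,L}(\alpha)\to0$ as $k\to\infty$. If $\alpha L>1/4$, then $A_{k,L}(\alpha)\ge\min(1,\alpha L)$ for every $k$, using forward scans only.

**Theorem 3.4 (Sharp communication bound).** Fix $t\in(0,1)$, $r\ge1$ and $c<t(1-t)$. Fix a vertex $x$ and a set $O\subseteq[n]$ of size $\lfloor tn\rfloor$. Alice receives the restriction of a uniform permutation $\pi$ to $O$, and Bob receives the rest.

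There is a sequence $\varepsilon_k\to0$, depending only on $t,r,c$, with the following property. After at most $r$ messages of total length at most $cn\log n$, either player outputs $\pi^k(x)$ with probability at most $\varepsilon_k+o(1)$ as $n\to\infty$.

Conversely, two messages of total length $(t(1-t)+o(1))\,n\log n$ give success probability $1-o(1)$ for every fixed $k$.

**Corollary 3.5.** Accuracy also tends to $0$ as $k\to\infty$ for:

1. a model that reads the context $p$ times, for fixed $p$, at rate $\alpha<1/(8p-4)$;
2. a causal model that keeps at most $\gamma i\log n$ bits after $i$ facts, for any fixed $\gamma<1$.

Thus a fixed budget slightly above one quarter supports arbitrarily long chains. Keeping 99% of the information read so far does not.

## 4 Proofs

Throughout, $k$ is fixed while $n\to\infty$. Terms $o(1)$ may depend on $k$, and "w.h.p." means with probability $1-o(1)$. In impossibility proofs we fix the shared randomness.

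### 4.1 What a cache can know

"At $y$" refers to the moment when $\lceil yn\rceil$ facts remain unread. Let $D$ and $I$ be the sets of sources and targets of the facts read by then. These facts form disjoint paths and cycles.

The maximal paths are called *fragments*. An untouched vertex is a *trivial* fragment. The *length* of a fragment is its number of facts, and the *depth* of a vertex is its distance from the first vertex of its fragment. The chain *crosses* a fragment if it enters and leaves it by unread facts.

First vertices are those outside $I$, and last vertices are those outside $D$. Hence there are $\lceil yn\rceil$ fragments. Given everything read so far, the unread facts form a uniform bijection from last vertices to first vertices, listed in uniform order.

The first lemma replaces an arbitrary encoding by two small sets of vertices.

**Lemma 4.1 (Cut lemma).** Fix $y\in(0,1)$ and a causal model of rate $\alpha$. There are sets $K^+\supseteq[n]\setminus D$ and $K^-\supseteq[n]\setminus I$, determined by the context up to $y$ and, for a question-aware model, by $x$, such that w.h.p.:

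1. $|K^+\cap D|$ and $|K^-\cap I|$ are at most $(\alpha+o(1))n$.
2. If the output is correct and the chain contains a fact unread at $y$, then $x\in K^+$, $z_k\in K^-$, and every crossed fragment has its first vertex in $K^+$.

*Proof.* Let $W$ consist of $D$, $I$ and the state at $y$, together with $x$ in the question-aware case. Let $\mathrm{end}(u)$ be the last vertex of the fragment of $u$, defined only when it is at most $k$ steps from $u$. Put $u$ in $K^+$ if $\mathrm{end}(u)$ is defined and its actual value has probability at least $1/\log n$ given $W$. Define $K^-$ in the same way, using first vertices.

*Part 1.* Fix $D$, $I$ and $x$, and let $m=|D|$. The facts read form a uniform bijection $\sigma:D\to I$.

Suppose we prescribe $\mathrm{end}(u)$ and its distance from $u$ for $h$ vertices $u\in D$. At most $2^n(m-h)!$ bijections satisfy these prescriptions. Indeed, there are at most $2^n$ ways to assign a fragment length to every last vertex. The $h$ vertices then have known positions, and the other $m-h$ can be arranged in the remaining positions and in cycles in at most $(m-h)!$ ways.

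Each state leaves at most $\log n$ candidate ends per vertex. A union bound over states and prescriptions gives
$$\Pr[\,|K^+\cap D|\ge h\,]\le 2^{\alpha n\log n}(1+k\log n)^n\,2^n\,\frac{(m-h)!}{m!}\le\frac{2^{\alpha n\log n+O(n\log\log n)}}{h!}.$$
This is $o(1)$ for $h=\lceil\alpha n+n/\sqrt{\log n}\,\rceil$. Reversing the facts proves the bound for $K^-$.

*Part 2.* Let $\mathcal B$ be the event that the chain contains an unread fact and one of the stated memberships fails. Let $\tau$ be the unread bijection. Draw an independent copy $\sigma'$ of $\sigma$ given $W$, and let $z'$ be the chain from $x$ under $\sigma'\cup\tau$.

Given $W$, $x$, $\tau$ and the order of $\tau$, the output is fixed, and $\sigma,\sigma'$ are independent and identically distributed. Cauchy–Schwarz therefore gives
$$\Pr[\text{correct},\ \mathcal B]^2\le\Pr[z_k=z_k',\ \mathcal B].$$

Call the set of vertices reachable from $u$ in at most $k$ steps of $\sigma$ alone, or of $\sigma'$ alone, the *footprint* of $u$. Any vertex lies in the footprints of at most two first vertices. Following both chains exposes at most $2k$ values of $\tau$, each uniform over at least $yn-2k$ first vertices. So the footprints of $x$ and of these values are pairwise disjoint w.h.p.

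In that case the footprints form a tree, in which the parent of the footprint of $\tau(e)$ is the footprint containing $e$. Both chains descend this tree. If $z_k=z_k'$, they must therefore use the same sequence of unread facts. Then $\sigma'$ agrees with $\sigma$ on $\mathrm{end}(x)$, on the end of the first vertex of every crossed fragment, and on the first vertex of the fragment of $z_k$.

Given $(W,x,\sigma,\tau)$ satisfying $\mathcal B$, one of these agreements has probability below $1/\log n$. Hence $\Pr[z_k=z_k',\mathcal B]=o(1)$. ∎

**Lemma 4.2 (Gluing).** Condition on $x$ and on the context up to $y$. Assign each fragment one of boundedly many types, with frequencies $p(\cdot)$. Fix $\theta\in(0,1)$.

1. Follow unread facts from any given fragment for a bounded number of steps. Up to $o(1)$ in total variation, the types encountered are independent with law $p$, and each connecting fact is independently read by $\theta y$ with probability $1-\theta$.
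2. W.h.p., a fraction $(1-\theta)^{i-1}p(c_1)\cdots p(c_i)+o(1)$ of the fragments at $\theta y$ begin with old fragments of types $c_1,\dots,c_i$. The fraction consisting of exactly these is $\theta$ times as large, up to $o(1)$.

*Proof.* Part 1 takes boundedly many draws without replacement from $\Theta(n)$ fragments and $\Theta(n)$ arrival positions.

For part 2, an old fragment begins a new one exactly when the fact entering it is still unread. This has probability $\theta+o(1)$. Apply the same exposure from one random fragment and then from two. This gives the stated means and variance $o(1)$. ∎

### 4.2 The splicing cache

The *splicing cache* is specified by a function $q:(0,1]\to[0,1]$ and a freezing point $y_{\rm f}$. A fragment is *intact* if none of its facts was dropped. The cache stores $D$, $I$, and a *record* of the first vertex, last vertex and length of each nontrivial intact fragment.

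Before $y_{\rm f}$, an arriving fact is processed as follows.

- If it joins two trivial fragments, it is *isolated* and is dropped with probability $q(y)$.
- If it is not dropped and joins two intact fragments, their records are replaced by the record of the union.
- If it touches a fragment that is not intact, or closes a cycle, any record it touches is deleted.

After $y_{\rm f}$, existing records are left unchanged, and each further fact becomes a record of length one.

Any $h$ records fit in $h\log n+O(n)$ bits: store the set of first vertices, the list of last vertices, and the lengths in unary. To absorb lower-order terms, we run each construction at a rate $\alpha'<\alpha$, give up on overflow, and let $\alpha'\uparrow\alpha$. For fixed $k$, the success probabilities below are continuous in $\alpha'$.

In the limit, the facts on a bounded stretch of the chain arrive at independent uniform points of $[0,1]$. Let $f_\ell(y)$ be the limiting probability that $\ell$ consecutive facts have been read by $y$ and none was dropped, given that the two neighboring facts are unread. Splitting at the last of these facts to arrive gives $f_0=1$ and
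$$f_\ell(y)=\int_y^1\Big(\sum_{i+j=\ell-1}f_i(v)f_j(v)-q(v)\mathbf 1_{\ell=1}\Big)\,dv .$$
For $q=q_\alpha$, the series $F(y,\zeta)=\sum_\ell f_\ell(y)\zeta^\ell$ is the monotone limit of the Picard iterates of (2). It therefore equals the solution until that solution blows up, and is infinite afterwards.

By the second-moment argument of Lemma 4.2, w.h.p. there are $(y^2f_\ell(y)+o(1))n$ intact fragments of length $\ell$. At most $n/\ell$ fragments are longer than $\ell$, and one fact changes the number of records by at most two. So, uniformly in $y\ge y_{\rm f}$, the number of records is w.h.p. $(\lambda_\alpha(y)+o(1))n$, where
$$\lambda_\alpha(y)=y^2\big(F(y,1)-1\big).$$

**Lemma 4.3 (Load).** Let $0<\alpha\le\alpha'\le1/4$.

1. $0\le q_\alpha\le1$, and $\lambda_\alpha(y)\le\min(\alpha,\,y(1-y))$, with equality for $y\ge y_-$.
2. $q_{\alpha'}\le q_\alpha$ and $\lambda_{\alpha'}-\lambda_\alpha\le\alpha'-\alpha$.
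3. If $\alpha<1/4$, then $1<\zeta_*<\infty$, and $y\zeta_*F(y,\zeta_*)=1$ for $0<y\le y_-$.

*Proof.* *Part 1.* The function $\psi(y)=(y^2+\alpha)^2-2\alpha y$ is convex, and $\psi(\sqrt\alpha)\le0\le\psi(1/2)$ with $\psi'(1/2)>0$. Hence $\sqrt\alpha\le y_-\le1/2$. On $[y_-,y_+]$ we have $y(1-y)\ge\alpha$, and
$$q_\alpha=\psi/y^4\ge0,\qquad 1-q_\alpha=\alpha\,\big(2y(1-y)-\alpha\big)/y^4>0. \tag{3}$$

Substitution in (2) shows that $F(y,1)$ equals $1/y$ on $[y_+,1]$, equals $1+\alpha/y^2$ on $[y_-,y_+]$, and equals $1/(y+C_\alpha)$ on $(0,y_-]$. Here
$$C_\alpha=\kappa(y_-)\ge0,\qquad \kappa(y)=\frac{y^2}{y^2+\alpha}-y .$$
On the last interval, $\lambda_\alpha(y)\le\alpha$ is equivalent to $\kappa(y)\le C_\alpha$. Since $\kappa'=-\psi/(y^2+\alpha)^2$, the function $\kappa$ first decreases and then increases on $[0,y_-]$. As $\kappa(0)=0$, part 1 follows.

*Part 2.* At fixed $y$, $\psi$ decreases in $\alpha$ while $\alpha\le y(1-y)$. So the intervals $[y_-,y_+]$ shrink as $\alpha$ grows, and $q_{\alpha'}\le q_\alpha$.

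For $y\ge y_-(\alpha)$, the load inequality follows from part 1. For smaller $y$,
$$\lambda_{\alpha'}(y)-\lambda_\alpha(y)=(C_\alpha-C_{\alpha'})\,\frac{y}{y+C_\alpha}\cdot\frac{y}{y+C_{\alpha'}}.$$
This is either nonpositive or bounded by its value at $y_-(\alpha)$.

*Part 3.* For $y\le y_-$ we have $1/F(y,\zeta)=1/F(y_-,\zeta)-\zeta(y_--y)$. So the solution is finite on $(0,1]$ exactly when $y_-\zeta F(y_-,\zeta)\le1$.

This last expression is increasing and unbounded in $\zeta$. It is continuous with values in $(0,\infty]$, by monotone convergence and continuous dependence in (2). At $\zeta=1$ it is below $1$, because $C_\alpha>0$. It therefore equals $1$ at $\zeta_*$. ∎

### 4.3 Proof of Theorem 3.1

The case $\alpha<1/4$ follows from Theorem 3.2. Let $\alpha>1/4$.

*Achievability.* Take $q=0$ and $y_{\rm f}=1-\sqrt{1-\alpha}$. The load is at most $1/4$ before freezing, and it ends at $y_{\rm f}(1-y_{\rm f})+y_{\rm f}=\alpha$.

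A vertex is an endpoint of a final record unless both of its facts were read by $y_{\rm f}$. It is therefore an endpoint with probability $\alpha$. If $x$ and $z_k$ are both endpoints, the records lead from one to the other. For $k\ge2$ these events are independent in the limit, giving accuracy $\alpha^2$.

A question-aware cache also notes the position of $x$ in its record. It then needs only $z_k$ to be an endpoint, giving accuracy $\alpha$.

*Converse.* Fix $y$, and condition on $x$ and the context up to $y$. W.h.p., a fraction $y(1-y)^\ell+o(1)$ of the fragments have length $\ell$. By Lemma 4.2, each chain fact after the first unread one is then unread with probability $y+o(1)$.

Suppose the chain has at least two unread facts, and the last is followed by $d$ facts. For given $d$, its position on the chain is fixed. That position holds an unread fact other than the first with probability at most $y+o(1)$. This fact then leads to an almost uniform choice among the $\lceil yn\rceil$ fragments.

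So the case contributes at most $|\{v\in K^-:\mathrm{depth}(v)=d\}|/n+o(1)$ to the probability that $z_k\in K^-$. The sum over $d$ is at most $\alpha+y+o(1)$.

For a question-agnostic model, $x$ is independent of $K^+$. Requiring $x\in K^+$ gives a second factor $\alpha+y+o(1)$.

Finally, the chain has fewer than two unread facts with probability at most $(k+1)(1-y)^{k-1}+o(1)$. Apply Lemma 4.1 with $y=3\ln k/k$, for large $k$.

*One hop.* Storing $\alpha n$ facts gives accuracy $\alpha$. Conversely, each final state determines a guess for every $x$. The probability that at least $h$ guesses are correct is at most
$$2^{\alpha n\log n}\binom nh\frac{(n-h)!}{n!}=\frac{2^{\alpha n\log n}}{h!}.$$
This is $o(1)$ for $h=(\alpha+\epsilon)n$ and any fixed $\epsilon>0$. ∎

### 4.4 Proof of Theorem 3.2

**Achievability.** Use $q_\alpha$ and $y_{\rm f}=\alpha/2$. The equation defining $y_-$ implies $y_{\rm f}\le y_-$. Before freezing, Lemma 4.3 bounds the load by $\alpha$. Afterwards the load is at most $2y_{\rm f}=\alpha$.

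The cache succeeds if, at $y_{\rm f}$, both $x$ and $z_k$ are first vertices and every fragment traversed between them is intact. This has limiting probability $y_{\rm f}u_k$, where
$$\sum_{k\ge0}u_k\zeta^k=\frac{1}{1-y_{\rm f}\,\zeta F(y_{\rm f},\zeta)}.$$
By Lemma 4.3, the weights $y_{\rm f}f_\ell(y_{\rm f})\zeta_*^{\ell+1}$ form a probability distribution on the step sizes $\ell+1$. It gives positive mass to $1$. Its mean is finite, because $F(y_{\rm f},\cdot)$ is finite slightly beyond $\zeta_*$. By the renewal theorem, the positive sequence $u_k\zeta_*^k$ converges to the reciprocal of that mean. This proves the lower bound.

**Converse.** Fix a question-aware model and $1\le\zeta<\zeta_*$. Choose checkpoints $y_0=1$ and $y_1=y_+$, followed by equal steps down to $y_J=y_-$. Put $\Delta_j=y_j-y_{j+1}$. The constant $J$ will be large.

*Step 1: constraints on every cache.* A fragment at checkpoint $j\ge1$ is *kept* if its first vertex belongs to the set $K^+$ of that checkpoint. All fragments at checkpoint $0$ are kept. A fragment is *alive* if its length is at most $k$ and it is kept, as is every earlier checkpoint's fragment that it contains. Define
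$$\Phi_j(w)=\frac1{ny_j^2}\sum_{\text{alive fragments at }y_j}w^{\text{length}}.$$

Trivial fragments are alive, and every alive fragment is a concatenation of previously alive ones. Lemmas 4.1 and 4.2 show that w.h.p., up to $o(1)$,
$$\Phi_0=1,\quad\Phi_j(0)=1,\quad\Phi_j(1)\le1+\frac\alpha{y_j^2},\quad\Phi_{j+1}\preceq\Phi_j^+:=\frac{\Phi_j}{1-\Delta_jw\Phi_j}, \tag{4}$$
where $\preceq$ compares coefficients.

*Step 2: comparison with splicing.* Set $a_0=b_0=1$, and $a_j=1+\alpha/y_j^2$ for $j\ge1$. Define
$$a_j^+=\frac{a_j}{1-\Delta_ja_j},\qquad b_j^+=\frac{b_j}{1-\Delta_j\zeta b_j},\qquad b_{j+1}=b_j^+-\zeta\,(a_j^+-a_{j+1}).$$
Then $b_1=F(y_+,\zeta)$. For $j\ge1$, (1) gives $a_j^+-a_{j+1}=\Delta_jq_\alpha(y_j)+O(\Delta_j^2)$. So $b_j$ follows Euler's method for (2), with local error $O(\Delta_j^2)$, and converges uniformly to $F(y_j,\zeta)$ as $J\to\infty$.

Choose $J$ so large that all denominators are positive, $y_J\zeta b_J<1$, and
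$$\prod_{j<J}(1-\Delta_j\zeta b_j)^{-1}\le\Gamma:=2F(y_+,\zeta_*)\exp\Big(\zeta_*\int_{y_-}^{y_+}F(y,\zeta_*)\,dy\Big).$$
The constant $\Gamma$ depends only on $\alpha$.

We claim that w.h.p. $\Phi_j(\zeta)\le b_j+o(1)$ for all $j$. The polynomials have bounded degree and bounded nonnegative coefficients. By compactness, we may therefore assume that (4) holds exactly. We prove by induction that
$$b_j-\Phi_j(\zeta)\ \ge\ \zeta\,\big(a_j-\Phi_j(1)\big)\ \ge\ 0. \tag{5}$$

The case $j=0$ is immediate. Given (5), we have $b_j\ge a_j$, because $\Phi_j(\zeta)\ge\Phi_j(1)$. Hence
$$b_j^+-\Phi_j^+(\zeta)=\frac{b_j-\Phi_j(\zeta)}{(1-\Delta_j\zeta b_j)(1-\Delta_j\zeta\Phi_j(\zeta))}\ge\frac{\zeta\,(a_j-\Phi_j(1))}{(1-\Delta_ja_j)(1-\Delta_j\Phi_j(1))}=\zeta\big(a_j^+-\Phi_j^+(1)\big).$$
The series $\Phi_j^+-\Phi_{j+1}$ has nonnegative coefficients and no constant term, so
$$\Phi_j^+(\zeta)-\Phi_{j+1}(\zeta)\ge\zeta\big(\Phi_j^+(1)-\Phi_{j+1}(1)\big).$$
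Add the two inequalities and subtract $\zeta(a_j^+-a_{j+1})$. This gives (5) for $j+1$.

*Step 3: the two ends of the chain.* A vertex $v$ is *reachable* at checkpoint $j$ if its depth is at most $k$ and every earlier fragment lying wholly before $v$ in its current fragment is kept. Put
$$\Psi_j=\frac1{ny_j}\sum_{v\text{ reachable}}\zeta^{\mathrm{depth}(v)}.$$
A reachable vertex at checkpoint $j+1$ was reachable at checkpoint $j$, and the fragments newly placed before it were alive. Lemma 4.2 gives $\Psi_{j+1}\le\Psi_j/(1-\Delta_j\zeta b_j)+o(1)$ w.h.p.

Similarly, let $d_j$ be the distance from $x$ to the last vertex of its fragment at checkpoint $j$. Let $\mathcal E_j$ be the event that $d_j\le k$ and every earlier fragment lying wholly after $x$ in this fragment is kept. Then $\Xi_j=\mathbb E[\zeta^{d_j}\mathbf 1_{\mathcal E_j}]$ satisfies the same recursive inequality, by part 1 of Lemma 4.2.

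Since $\Psi_0=\Xi_0=1$, both sequences are at most $\Gamma+o(1)$.

*Step 4: the success probability.* Let $j$ be the last checkpoint at which the chain contains an unread fact. Apply Lemma 4.1 at checkpoints $1,\dots,j$. Outside an event of probability $o(1)$, success implies that $\mathcal E_j$ holds, that all fragments crossed at checkpoint $j$ are alive, and that $z_k$ is reachable.

Give each chain fact weight $\zeta$, and apply part 1 of Lemma 4.2. If $j<J$, each connecting fact must be read by the next checkpoint, which has probability $\Delta_j/y_j$. Summing over the number $i$ of crossed fragments, the contribution to $\zeta^k\Pr[\text{success}]$ is at most $o(1)$ plus
$$\Gamma^2\sum_{i\ge0}\Big(\frac{\zeta\Delta_j}{y_j}\Big)^{i+1}(y_jb_j)^i\le\frac{\Gamma^3\zeta\Delta_j}{y_-}.$$

If $j=J$, one crossed fragment and its outgoing fact have total weight at most $y_J\zeta b_J+o(1)<1$. The weight of all sequences with a prescribed total length is therefore a renewal probability, and is at most $1$. This case contributes at most $\Gamma^2\zeta+o(1)$.

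Altogether, $A_k(\alpha)\le(\Gamma^3/y_-+\Gamma^2)\,\zeta^{1-k}$. Let $\zeta\uparrow\zeta_*$.

**Small $\alpha$.** Write $\zeta=\zeta_*$ and $u=(F-1)/(F+1)$. Then $u(1)=0$ and $u(0+)=1$. Equation (2) becomes
$$-(ue^{2\zeta y})'=\tfrac\zeta2(1-q_\alpha)(1-u)^2e^{2\zeta y}.$$
Thus $0\le u\le e^{-2\zeta y}$, and
$$1=\frac\zeta2\int_0^1(1-q_\alpha)(1-u)^2e^{2\zeta y}\,dy. \tag{6}$$

The interval $[y_+,1]$ has length between $\alpha$ and $2\alpha$. On it, $q_\alpha=0$ almost everywhere and $u\le1/e$. So (6) gives $\alpha e^{2\zeta y_+}=O(1)$, and $\zeta\le(\frac12+o(1))\ln(1/\alpha)$.

On $(0,y_+]$ we have $1-q_\alpha\le\min(1,2\alpha/y^3)$, by (3) and $y_-^3\le2\alpha$. The range $y\le1/4$ therefore contributes $O(\zeta\alpha^{1/3}e^{\zeta/2})=o(1)$ to (6). The rest contributes $O(\zeta\alpha e^{2\zeta})$. Hence $\zeta\ge(\frac12-o(1))\ln(1/\alpha)$. ∎

### 4.5 Proof of Theorem 3.4

For the upper bound, Alice sends the records of her nontrivial fragments, together with the position of $x$. W.h.p. there are $|O\setminus\pi(O)|=(t(1-t)+o(1))n$ records. Bob follows the chain. He returns either the answer or the record and offset at which the chain ends.

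For the lower bound, Lemma 4.1 no longer applies, since each player can learn about the other's facts. We instead enlarge the transcript and show, round by round, that the chain still mixes from the listener's point of view.

Fix a protocol for each $k$ and $n$. Insert empty messages, increasing $r$ if needed, so that the players alternate, Alice begins, and the last listener outputs. Fix $\delta\in(0,1/2)$ and $\beta>0$ with
$$\frac{c}{1-\delta}+2\beta\le t(1-t).$$

In this subsection, $z_0$ equals $x$ with probability $1/2$ and is otherwise uniform, independently of everything else. The protocol still runs on $x$. Put $z_i=\pi^i(z_0)$, $Z=(z_0,\dots,z_k)$ and $Z_{\le i}=(z_0,\dots,z_i)$. We write $\mathcal L$ for a conditional law and $U$ for the uniform distribution on $[n]$.

#### The enlarged transcript

Every fact has an *owner* who knows it, initially the player who received it. A *run* is a maximal path of facts with the same owner. A cycle with a single owner contains no run. Let $X$ and $Y$ be the sets of first vertices of Alice's and Bob's runs. Alice's runs lead from $X$ to $Y$, and Bob's lead back.

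A player *hands over* a run by publishing all its facts and giving them to the other player. This removes one vertex from each of $X$ and $Y$ and adds none. The transcript $W$ begins with $\pi(O)$, so it always determines the ownership and the sets $X,Y$.

A pair $(v,w)$ is *heavy* if, given the current $W$, the run from $v$ has at most $k$ facts and ends at $w$ with probability greater than $n^{-\delta}$. A run is heavy if it has at most $k$ facts and its endpoints form a heavy pair.

A *sample of rate $s$* consists of a set $T$, containing each vertex independently with probability $s$, and the $k$-step paths of $\pi$ starting in $T$. Set $N=\lceil\log^2n\rceil$ and $s_j=N^{-j-1}$.

After message $j$ we append fewer than $N$ *stages*. In a stage, the speaker hands over all of his or her heavy runs, and then a fresh sample of rate $s_j$ is published. The number of stages is chosen below and does not depend on the input. *Round $j$* consists of the message and its stages.

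After $\pi(O)$, each item in $W$ is a list of facts, an independent sample set, or a function of one player's input and the earlier transcript. Hence:

> **Rectangle property.** The two inputs are independent given $W$, and also given $(W,Z_{\le i})$.

**Lemma 4.4 (Many runs survive).** W.h.p., $|X|=|Y|\ge\beta n$ throughout.

*Proof.* Let $h$ be the total number of runs handed over. Fix the sample sets, and encode $\pi$ by the following data:

- $\pi(O)$, the original messages, and the sampled paths;
- for each vertex, the stage at which it begins a handed-over run, if any, and that run's length;
- for each handed-over run, the index of its last vertex among the at most $n^\delta$ heavy partners of its first vertex;
- the target of every fact that is never the last fact of a handed-over run, written when the fact is first handed over, or at the end if it never is.

The first two items take $(c+o(1))n\log n$ bits w.h.p. The last fact of a current run has never been handed over, since its target still lies in $X\cup Y$. So the last item contains exactly $n-h$ targets.

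A decoder can reconstruct the transcript in order, including the heavy pairs, and then recover $\pi$. The code has length at most $(cn+n-(1-\delta)h+o(n))\log n$ w.h.p. Any injective encoding of a uniform permutation has length at least $\log n!-n$ w.h.p. Hence $h\le cn/(1-\delta)+o(n)$.

Initially $|X|=(t(1-t)+o(1))n$ w.h.p., and the lemma follows. ∎

#### Three properties of a view

A *view* is a function of $\pi$ and of sample sets. A *decay function* is a nonincreasing function $\eta(\ell)\to0$ that depends only on $t,r,c$, and in particular not on $k$ or the protocol. A view $\mathcal F$ is:

- *mixing* if, for some decay function $\eta$ and all $i+\ell\le k$,
$$\mathbb E\,d_{\rm TV}\big(\mathcal L(z_{i+\ell}\mid\mathcal F,Z_{\le i}),\,U\big)\le\eta(\ell)+o(1);$$
- *blind* to a player's runs if, for all $i<i'\le k$ and every set $\Lambda$ of size $(\log n)^{O(1)}$ determined by $(\mathcal F,Z_{\le i})$, the probability that $z_i,\dots,z_{i'}$ is such a run and $z_{i'}\in\Lambda$ is $o(1)$;
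- *$s$-stable* if, for a fresh sample $\Sigma$ of rate $s$, the law of $(\mathcal F,\Sigma,Z)$ is within $o(1)$ in total variation of the law in which $\Sigma$ and $Z$ are drawn independently given $\mathcal F$.

Mixing and blindness pass to coarser views. If $\mathcal F$ is $s$-stable and determines the ownership, they also pass to $(\mathcal F,\Sigma)$. Indeed, both are unaffected by conditionally independent information and by $o(1)$ changes in the joint law. The same holds for several fresh samples of total rate at most $s$, since these can be obtained from $\Sigma$ by random thinning.

We now choose the number of stages in round $j$. Imagine running $N$ of them. By the chain rule, their contributions to the listener's information about $Z$ sum to at most $(k+1)\log n$. Also, each $z_i$ begins a handed-over run at most once.

So some stage contributes $o(1)$ information and has probability $o(1)$ of handing over a run that begins on $Z$. We stop just before that stage. Let $\mathcal G$ consist of the resulting transcript and the listener's input. By Pinsker's inequality:

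> **(S)** $\mathcal G$ is $s_j$-stable, and w.h.p. no $z_i$ begins a heavy run of the speaker.

**Lemma 4.5 (One round).** Let $W$ be the transcript after round $j$, and assume (S). Let $\mathcal H=(W,\Sigma)$, where $\Sigma$ is a fresh sample of rate $s=s_j$. Suppose $\mathcal H$ is mixing and is blind to the listener's runs as they stood before the round. Then $\mathcal G$ is mixing and is blind to the speaker's current runs.

*Proof.* Call the speaker Alice and the listener Bob. Let $\eta$ be the decay function of $\mathcal H$.

*Step 1: Alice's next run is almost independent of the past.* For $v\in X$, let $R_v$ be the run from $v$, cut off after $k$ facts. We show that, for each $i$,
$$\mathbb E\Big[\sum_{v\in X}\mathbf 1_{z_i=v}\;d_{\rm TV}\big(\mathcal L(R_v\mid\mathcal G,Z_{\le i}),\,\mathcal L(R_v\mid W)\big)\Big]=o(1). \tag{7}$$

Fix $\epsilon>0$, and define
$$\Lambda_i=\{v\in X:\ d_{\rm TV}(\mathcal L(R_v\mid W,Z_{\le i}),\mathcal L(R_v\mid W))>\epsilon\}.$$
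By the rectangle property, replacing $W$ by $\mathcal G$ changes neither law.

If $|\Lambda_i|\ge1/s$, a fresh sample set meets $\Lambda_i$ with probability at least $1/2$. The sample reveals $R_v$ for every sampled $v\in X$. So $\mathcal L(\Sigma\mid\mathcal G,Z_{\le i})$ is then at distance at least $\epsilon/2$ from $\mathcal L(\Sigma\mid\mathcal G)$. By stability, $|\Lambda_i|<1/s$ w.h.p.

Suppose $z_i\in X$. Let $i_0\le i$ be least such that Bob owned all facts from $z_{i_0}$ to $z_i$ before the round. Bob knows these facts. So conditioning on $(\mathcal G,Z_{\le i})$ is the same as conditioning on $(\mathcal G,Z_{\le i_0})$.

If $i_0=0$, the distance in (7) is zero, because $z_0$ is independent of the inputs and the transcript. Otherwise $z_{i_0},\dots,z_i$ is an old run of Bob, because $X$ only shrinks. Blindness gives $z_i\notin\Lambda_{i_0}$ w.h.p., so the distance is at most $\epsilon$. This proves (7).

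Under $\mathcal L(R_v\mid W)$, each endpoint that is not a heavy partner of $v$ has probability at most $n^{-\delta}$. Together with (7) and (S), this proves that $\mathcal G$ is blind to Alice's runs.

*Step 2: runs are short.* Test membership in $X$ at $m$ times spaced $\lfloor g/m\rfloor$ apart. Mixing of $\mathcal H$ and Lemma 4.4 give, for $i+g\le k$,
$$\Pr[z_i,\dots,z_{i+g}\notin X]\le\chi(g)+o(1),\qquad\chi(g)=\min_{1\le m\le g}\big((1-\beta)^m+m\,\eta(\lfloor g/m\rfloor)\big).$$
The same holds for $Y$, and $\chi$ is a decay function.

*Step 3: Bob's transition matrices are almost public.* Our matrices are $n\times n$ and act on row vectors. The operator norm is $\|\cdot\|$. For $1\le d\le k$, define:

- $P_d(v,w)$: the probability given $W$ that Alice has a run of $d$ facts from $v$ to $w$, replaced by $0$ if $(v,w)$ is heavy;
- $B_d(w,v)$: the indicator that Bob has a run of $d$ facts from $w$ to $v$.

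All row and column sums of these matrices are at most $1$, so their norms are at most $1$. The entries of $P_d$ are at most $n^{-\delta}$. Put
$$M_\ell=\sum_{m\ge0}\ \sum_{d_1+\dots+d_{2m+1}=\ell}P_{d_1}B_{d_2}P_{d_3}\cdots B_{d_{2m}}P_{d_{2m+1}}.$$

This matrix describes a process that follows Bob's true runs, draws each of Alice's runs afresh from its law given $W$, and is killed on a heavy run. Its row sums are at most $1$. By (7) and (S), the process can be coupled with the true chain, one run at a time. For $\ell\ge1$ and $i+\ell\le k$, this gives
$$\mathbb E\Big[\mathbf 1_{z_i\in X}\,\big\|\mathcal L(z_{i+\ell}\mid\mathcal G,Z_{\le i})|_Y-M_\ell(z_i,\cdot)\big\|_1\Big]=o(1), \tag{8}$$
where $|_Y$ sets the coordinates outside $Y$ to zero.

Let $\bar M_\ell=\mathbb E[M_\ell\mid\mathcal H]$. We claim that
$$\|M_\ell-\bar M_\ell\|\le n^{-\delta/3}\quad\text{w.h.p.} \tag{9}$$

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). Suppose independent centered $n\times n$ matrices $S_w$ have norm at most $\gamma$, and both $\sum_w\mathbb E S_wS_w^{\mathsf T}$ and $\sum_w\mathbb E S_w^{\mathsf T}S_w$ have norm at most $\gamma$. Then
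$$\mathbb E\Big\|\sum_wS_w\Big\|\le\sqrt{2\gamma\ln2n}+\tfrac\gamma3\ln2n.$$

Let $T$ be the vertex set of $\Sigma$. Obtain $\tilde B_d$ from $B_d$ by keeping only the rows in $T$ and dividing by $s$. This matrix is determined by $\mathcal H$. Given $\mathcal G$,
$$P_d(B_{d'}-\tilde B_{d'})P_{d''}=\sum_w\big(1-\mathbf 1_{w\in T}/s\big)\,p_wp_w'$$
is a sum of independent centered matrices. Here $p_w$ is column $w$ of $P_d$, and $p_w'$ is row $w$ of $B_{d'}P_{d''}$. Both vectors have squared Euclidean norm at most $n^{-\delta}$, and both matrices have norm at most $1$. So the inequality applies with $\gamma=n^{-\delta}/s$.

Define $\tilde M_\ell$ by using $\tilde B$ in place of $B$. Every $B$ stands between two $P$'s, and $\|\tilde B_d\|\le1/s$. Telescoping the products gives
$$\mathbb E\|M_\ell-\tilde M_\ell\|\le n^{-\delta/2}(\log n)^{O(1)}.$$
Since $\mathcal H$ determines $\tilde M_\ell$, Jensen's inequality gives the same bound for $\mathbb E\|\bar M_\ell-\tilde M_\ell\|$. Markov's inequality proves (9).

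*Step 4: the public matrices mix.* Let $e_\ell(v)=\|\bar M_\ell(v,\cdot)-U|_Y\|_1$ for $v\in X$, and $e_\ell(v)=0$ otherwise. This function is determined by $\mathcal H$ and takes values in $[0,2]$.

Apply (8) with $i=0$. Stability lets us add $\Sigma$ to the conditioning. Then average given $(\mathcal H,z_0)$. Because $z_0$ is independent of all views, $M_\ell$ averages to $\bar M_\ell$. Mixing of $\mathcal H$ now gives $\mathbb E\,e_\ell(z_0)\le2\eta(\ell)+o(1)$.

With probability $1/2$ the start is uniform, so the expected average of $e_\ell$ over $[n]$ is at most $4\eta(\ell)+o(1)$. Using mixing once more, for $1\le h\le k$,
$$\mathbb E\,e_\ell(z_h)\le4\eta(\ell)+2\eta(h)+o(1). \tag{10}$$

*Step 5: repeated smoothing.* Fix $i$, and put $\mu_h=\mathcal L(z_h\mid\mathcal G,Z_{\le i})$ for $i\le h\le k$. Let $\mathcal P(\theta)$ be the following assertion. For some decay function $\eta_\theta$ and all $i\le h\le k$, there are nonnegative random vectors $\xi,\omega$ with
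$$\mu_h\le U+\xi+\omega,\qquad\|\xi\|_2\le n^{-\theta},\qquad\mathbb E\|\omega\|_1\le\eta_\theta(h-i)+o(1).$$
The first inequality is coordinatewise. Taking $\xi=\mu_h$ proves $\mathcal P(0)$. We show that $\mathcal P(\theta)$ implies $\mathcal P(\theta+\delta/4)$ when $\theta\le1/2$.

First consider the coordinates in $Y$. Take $1\le g<\ell$ and $h+\ell\le k$. For $0\le d\le g$, let $\nu_d(v)$ be the probability, given $(\mathcal G,Z_{\le i})$, that the first visit to $X$ from time $h$ onward is to $v$ at time $h+d$. Then $\nu_d\le\mu_{h+d}$ and $\sum_d\|\nu_d\|_1\le1$.

By $\mathcal P(\theta)$, there are vectors $0\le\nu_d'\le\nu_d$ with
$$\|\nu_d'\|_2\le2n^{-\theta},\qquad \mathbb E\|\nu_d-\nu_d'\|_1\le\eta_\theta(h-i)+o(1).$$
By Step 2 and (8), $\mu_{h+\ell}|_Y$ is within expected $\ell_1$ distance $\chi(g)+o(1)$ of $\sum_d\nu_dM_{\ell-d}$.

Replace each $\nu_d$ by $\nu_d'$, and write $M=(M-\bar M)+\bar M$. By (9), the terms containing $M-\bar M$ have Euclidean norm $O(n^{-\theta-\delta/3})$ w.h.p. For the other terms,
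$$\big\|\nu_d'\bar M_{\ell-d}-\|\nu_d'\|_1\,U|_Y\big\|_1\le\sum_v\mu_{h+d}(v)\,e_{\ell-d}(v).$$
By stability, the right side has expectation $\mathbb E\,e_{\ell-d}(z_{h+d})+o(1)$, which (10) bounds. Thus
$$\mu_{h+\ell}|_Y\le U|_Y+\xi+\omega,\qquad\|\xi\|_2=O(n^{-\theta-\delta/3}), \tag{11}$$
with
$$\mathbb E\|\omega\|_1\le\chi(g)+(g+1)\big(\eta_\theta(h-i)+4\eta(\ell-g)+2\eta(h)\big)+o(1).$$
Place $h$ midway between $i$ and the target time $h+\ell$. Let $g$ grow sufficiently slowly with $h+\ell-i$. The error is then at most $\eta'(h+\ell-i)+o(1)$ for a decay function $\eta'$.

To cover all coordinates, define, for $w\in Y$,
$$Q_d(w,u)=\Pr[\pi^d(w)=u\text{ and }\pi(w),\dots,\pi^d(w)\notin Y\mid\mathcal G],$$
and let the other rows be zero. Each $Q_d$ is an average of partial permutation matrices, so it increases neither $\ell_1$ nor $\ell_2$ norms. Also $\sum_d(U|_Y)Q_d\le U$, because each vertex has at most one most recent predecessor in $Y$, counting itself.

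Such a path follows one run of Bob and at most one partial run of Alice. By (7) and Step 2, for $g\le h-i$, the vector $\mu_h$ is within expected $\ell_1$ distance $\chi(g)+o(1)$ of $\sum_{d=0}^{g}(\mu_{h-d}|_Y)Q_d$.

Insert (11). This gives $\mu_h\le U+\xi+\omega$ with $\|\xi\|_2\le n^{-\theta-\delta/4}$ and
$$\mathbb E\|\omega\|_1\le\chi(g)+(g+1)\,\eta'(h-i-g)+o(1).$$
Letting $g$ grow sufficiently slowly with $h-i$ proves $\mathcal P(\theta+\delta/4)$.

After $\lfloor2/\delta\rfloor+1$ applications, $\theta>1/2$. Then $\|\xi\|_1\le\sqrt n\,\|\xi\|_2=o(1)$. Since $d_{\rm TV}(\mu_h,U)\le\|\xi\|_1+\|\omega\|_1$, the view $\mathcal G$ is mixing. ∎

#### Completing the induction

Add a round $0$ in which Bob is the speaker and nothing is published. Given $W=\pi(O)$, the two inputs are independent uniform bijections. Up to $o(1)$, the chain jumps from $O$ to a uniform point of $\pi(O)$, and from the complement of $O$ to a uniform point of the complement of $\pi(O)$.

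W.h.p., $O$ occupies a fraction $t+o(1)$ of both target sets. So $W$ is mixing, with $\eta(\ell)=0$ for $\ell\ge2$, and is blind to both players' runs. By symmetry, the end of a run is uniform over $\Theta(n)$ vertices, so w.h.p. no run is heavy.

A sample of rate $s_0$ fixes $o(n)$ facts and leaves the rest uniform. The chain avoids those facts w.h.p. Thus both $W$ and Alice's view are $s_0$-stable. Lemma 4.5 therefore applies to round $0$.

In round $j\ge1$, the speaker was the previous listener. That player's view is $s_{j-1}$-stable by (S). By induction, it is mixing and blind to the other player's runs. The new view $\mathcal H$ is a function of this view and at most $N$ fresh samples of rate $s_j=s_{j-1}/N$. So $\mathcal H$ inherits both properties, and Lemma 4.5 applies again.

Hence the last listener's view is mixing, with some decay function $\eta$. Take $i=0$ and $\ell=k$ in the definition. Since $z_0=x$ with probability at least $1/2$, that player finds $\pi^k(x)$ with probability at most $2\eta(k)+o(1)$. ∎

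### 4.6 Proofs of Theorem 3.3 and Corollary 3.5

*Impossibility.* Condition on $x$ and on the order of the sources. Give the first half of the tokens to Alice and the rest to Bob. Each layer sends one state across this cut, so Theorem 3.4 applies with $t=1/2$ and $c=\alpha L$.

A $p$-pass model sends $2p-1$ states across the same cut, which proves part 1 of the corollary. For part 2, cut at a fixed $t\in(0,1-\gamma)$. The message rate is then $\gamma t<t(1-t)$.

*Achievability.* We distribute the splicing cache over $L$ forward layers. Put $\alpha_j=j/(4L)$, so that $q_{\alpha_L}=0$. Each isolated fact draws a uniform number $u\in[0,1]$. Its *level* is the least $j$ with $u\ge q_{\alpha_j}(y)$. The level of a nontrivial fragment is the largest level of a fact in it that arrived isolated.

Layer $j$ stores $D$, $I$ and the records of level $j$. At each token, a layer moves any record touching the current fact into the token's register. The layer that supplies the last required record stores the merged record. An isolated fact is stored by the layer of its level.

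The fragments of level at most $j$ are exactly those left intact by $q_{\alpha_j}$. By Lemma 4.3, layer $j$ therefore has load $\lambda_{\alpha_j}-\lambda_{\alpha_{j-1}}\le1/(4L)<\alpha$, where $\lambda_0=0$.

For any $\gamma<\min(1,\alpha L)$, freeze at $y_{\rm f}=1-\sqrt{1-\gamma}$. Store each later fact in the lowest layer that has room. The final total load is $\gamma$, so all facts fit. Note the position of $x$ in its record, and copy all states into the query token's register. As in Section 4.3, the accuracy is at least $\gamma$. ∎

## 5 Architecture Comparison

| Model | Rate at which long chains become possible | Accuracy below that rate |
|---|---|---|
| Independent random eviction | $\alpha=1$ | $\alpha^k$ |
| Best causal model, any depth | total rate $1/4$ | $\Theta(\rho(\alpha)^k)$ |
| $L$ layers, either direction | $1/(4L)$ per layer | tends to $0$ |
| $p$ readings of the context | at least $1/(8p-4)$ | tends to $0$ |
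| Compression after an uncompressed prefill | any $\alpha>0$ | no cliff |

In the last row, the compressor can store an $\alpha$ fraction of the table of $\pi^k$. The cliff is therefore caused by the bound on peak memory while the context is being read.

## 6 Related Work

**Depth and cache.** Sanford et al. (2024) show that logarithmic depth suffices for multi-hop tasks with full attention. Zubić et al. (2026) prove depth–state tradeoffs for state space models on ordered function composition. Haris and Onak (2025) and Haverbeck et al. (2026) study the memory needed to approximate attention outputs. We measure only whether the answer is correct, so our models need not imitate an uncompressed network.

**Pointer chasing.** The classical bounds concern protocols that are about one round short of following the chain directly (Nisan and Wigderson, 1993; Ponzio et al., 2001; Mao et al., 2025). Theorem 3.4 concerns chains much longer than the number of rounds.

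**Techniques.** Splicing is the path contraction used in parallel algorithms (Miller and Reif, 1985). Growing components from sampled seeds appears in Peng and Sohler (2018). Chiplunkar et al. (2022) bound arbitrary streaming algorithms by following the extensions and merges of components. Section 4.4 shares that outline, with Lemma 4.1 in place of Fourier analysis.

Publishing predictable runs adapts the density-restoring idea of Göös et al. (2016), which Mao et al. (2025) apply to pointer chasing. Publishing random samples until they stop being informative is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

## 7 Discussion

**What the cliff means.** On this task, an abrupt loss of multi-hop accuracy cannot be removed by a better compression rule. The choice of rule still matters greatly. Above the cliff, merging keeps accuracy constant where random eviction makes it decay exponentially. Below the cliff, the best per-hop survival rate falls only as the inverse logarithm of the compression ratio.

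**Limitations and scope.** We let $n\to\infty$ before $k\to\infty$, and Theorem 3.3 fixes the depth. The rate $\alpha$ is relative to the information in the context. Practical KV caches are far more redundant, so the constant $1/4$ does not predict their critical eviction percentage. Our constructions are cache algorithms, and we do not show that a trained Transformer implements them.

The value of $\rho$ uses the shuffled order. In the encoding of Wang (2026), facts are sorted by source and $x=1$. Theorem 3.4 and the question-aware construction of Section 4.3 apply there unchanged, so the causal cliff is still at $1/4$.

**Open problems.**

1. Find the decay rate below the cliff for bidirectional models. Theorem 3.4 proves convergence to zero without an exponential rate.
2. Determine the exact threshold for $p\ge2$ readings of the context.
3. Find the accuracy curve when depth grows with the number of hops.
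4. Determine whether training under a fixed cache budget discovers splicing.

## References

- S. Ananthanarayanan, A. Sengupta and T. Chakraborty. Understanding the physics of key-value cache compression for LLMs through attention dynamics. arXiv:2603.01426, 2026.
- S. Assadi and J. Sundaresan. (Noisy) gap cycle counting strikes back: Random order streaming lower bounds for connected components and beyond. STOC, 2023.
- A. Chiplunkar, J. Kallaugher, M. Kapralov and E. Price. Factorial lower bounds for (almost) random order streams. FOCS, 2022.
- M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 2016.
- T. Haris and K. Onak. Compression barriers in autoregressive Transformers. arXiv:2502.15955, 2025.
- L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe and M. Pavone. The risk of KV cache compression. arXiv:2607.01520, 2026.
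- X. Mao, G. Yang and J. Zhang. Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. ITCS, 2025.
- G. Miller and J. Reif. Parallel tree contraction and its application. FOCS, 1985.
- A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.
- P. Peng and C. Sohler. Estimating graph parameters from random order streams. SODA, 2018.
- S. Ponzio, J. Radhakrishnan and S. Venkatesh. The communication complexity of pointer chasing. *Journal of Computer and System Sciences*, 2001.
- Radhakrishnan, Reddy and Venkat. ITCS, 2026. Cited as described in Zhang (2026), Section 2.2.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
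- C. Sanford, D. Hsu and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. ICML, 2024.
- J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.
- X. Wang. How much cache does reasoning need? Depth–cache tradeoffs in KV-compressed Transformers. arXiv:2604.17935, 2026.
- Z. Zhang. Settling nondeterministic communication complexity of graph connectivity. arXiv:2610.32346, 2026.
- N. Zubić, Q. Li, Y. Wang and D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.
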